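# Subquadratic Algorithms for Fixed-Charge Lot-Sizing with Piecewise Linear Inventory Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study single-item lot-sizing without production capacities, with fixed-charge production and disposal costs, and with arbitrary lower semicontinuous piecewise linear inventory costs on bounded ranges. For $T$ periods and $N$ breakpoints in total, standard dynamic programming takes $O(NT)$ time. We give an $O(N\sqrt T\log N)$ algorithm. It runs in $O(mN\log T\log N)$ time when the breakpoints, measured in cumulative production, lie on $m$ monotone curves. For the classical model (nonnegative demands, no disposal, linear holding and backlogging costs), this gives $O(T\log^2T)$ time under hard bounds on stock and backlog, and $O(T^{3/2}\log T)$ time if the bounds may be exceeded at a linear cost. We show that an $O(T^\gamma)$ algorithm for the latter problem would find a minimum-weight triangle in an $r$-node graph in $O(r^{2\gamma})$ time. Finally, for convex inventory costs, single-peaked setup costs and no disposal, we give an $O(N\log^3N)$ algorithm.

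**Keywords:** Lot-sizing; Storage capacity; Overflow costs; Dynamic programming; Fine-grained complexity

## 1. Introduction

This paper deals with a lot-sizing problem in which the cost of storage may have any piecewise linear shape. Demands are known for $T$ periods. In each period any quantity can be produced at a setup cost plus a unit cost and, if the model permits, stock can be disposed of on similar terms. The cost of ending a period with a given stock or backlog may have jumps and infinite values, and it need not be convex or concave. Such costs describe bounds on stock and backlog, safety stock penalties, fixed charges for opening a warehouse, and overflow space rented at a premium.

Wagner and Whitin [22] solved the case of linear holding costs in $O(T^2)$ time. Aggarwal and Park [1], Federgruen and Tzur [5] and Wagelmans et al. [21] reduced this to $O(T\log T)$. Van Hoesel et al. [19] obtained the same bound for extensions such as backlogging and start-up costs.

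Bounds on stock and backlog go back to Love [11], who gave an $O(T^3)$ algorithm for concave costs. For fixed-charge costs and bounded stock, $O(T^2)$ algorithms are due to Toczylowski [17] and to Atamtürk and Küçükyavuz [2], who also allow a fixed charge on stock. Hwang and Van den Heuvel [8] treat bounded stock with backlogging, in $O(T^2)$ time for concave costs and $O(T)$ time for nonspeculative costs. They argue that a storage bound leaves the complexity of lot-sizing unchanged, and they suggest that this may extend to richer models.

For general fixed-charge costs, even the basic case needs care. The $O(T\log T)$ algorithm of Gutiérrez et al. [7] was refuted in [18]. The report [8] states the same bound, but its recursion can miss the optimum (see Section 3.3). We know of no valid published bound below $O(T^2)$.

Inventory costs with further breakpoints were considered by Swoveland [16], and more recently by Koca et al. [10] and Papadopoulos [14]. Mehiri et al. [12] study the underlying grids of cumulative production levels. These works allow more general production costs or constraints than we do, and their bounds are at least quadratic in $T$. For our model with $N$ breakpoints, the grid approach fills a table with up to $NT$ entries.

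We ask which storage costs can be added to lot-sizing at little computational expense, and why. Mark the breakpoints in the table of periods and production levels, and let $\Lambda$ be the length of a shortest rectilinear path through the marks. Our results are the following.

- The problem can be solved in $O(\min\{\Lambda\log T,\,N\sqrt T\}\log N)$ time (Theorem 1). To our knowledge this is the first subquadratic algorithm for general piecewise linear inventory costs. The bound persists when setups depend on a fixed number of machine states, as with start-up costs (Theorem 2).
- With nonnegative demands and no disposal, hard bounds can be tightened to monotone curves, so that $\Lambda=O(T)$. Bounds that may be exceeded at a linear cost cannot be tightened in this way. With one such soft bound per period, an $O(T^\gamma)$ algorithm would find a minimum-weight triangle on $r$ nodes in $O(r^{2\gamma})$ time (Theorem 3). Lowering our exponent $3/2$ therefore requires a truly subcubic triangle algorithm. Near-linear time would give an $r^{2+o(1)}$ triangle algorithm, which to our knowledge is open even without weights.
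- If there is no disposal, the inventory costs are convex, and the setup costs first rise and then fall (for example, are constant), then $O(N\log^3N)$ time suffices wherever the breakpoints lie (Theorem 4).

Several tools are borrowed. Tangent queries on convex hulls are used as in [8, 19, 21]. Evaluating a dynamic program only on the borders of uniform rectangles is familiar from string comparison [3], and the total length of quadtrees was studied by Eppstein [4]. Lemma 2 combines a stack method of Galil and Giancarlo [6] with a search in the manner of Kirkpatrick and Snoeyink [9]. Section 5 combines Scarf's $K$-convexity [15] with the hull trees of Overmars and Van Leeuwen [13].

Section 2 gives the model. Section 3 treats general costs, Section 4 overflow costs and Section 5 convex costs. Section 6 closes with open questions.

## 2. Problem Formulation and Optimality Properties

Let $T\ge2$. For $t=1,\dots,T$ we use the following notation.

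- $d_t$: the demand, which may have either sign.
- $x_t$: the quantity produced if $x_t>0$. A negative value is a disposal.
- $I_t$: the inventory at the end of the period. A negative value is a backlog.
- $p_t(x)$: the production cost. It equals $0$ for $x=0$, $K_t+p_tx$ for $x>0$, and $K'_t+p'_tx$ for $x<0$. Here $K_t,K'_t\in[0,\infty]$ and $p_t,p'_t$ are real. *No disposal* means that every $K'_t=\infty$.
- $h_t(I)$: the inventory cost, a lower semicontinuous function with finitely many breakpoints. Between consecutive breakpoints it is affine or identically $+\infty$. Outside its extreme breakpoints it is $+\infty$.

For numbers or functions $v_t$ we write $v_{s,t}=v_s+\dots+v_t$, an empty sum being zero. The problem is

$$\text{Min}\ \sum_{t=1}^T\bigl(p_t(x_t)+h_t(I_t)\bigr)\quad\text{subject to}\quad I_0=0,\quad I_t=I_{t-1}+x_t-d_t\ \ (1\le t\le T).\tag{1}$$

Inventory bounds and terminal conditions are part of the $h_t$. If there is no disposal and $I_T=0$, then $-d_{1,t}\le I_t\le d_{t+1,T}$ holds automatically, so bounded ranges are no restriction. We assume that (1) is feasible. Running times count arithmetic operations and comparisons.

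We call $X_t=I_t+d_{1,t}=x_{1,t}$ the *level* in period $t$ and put $g_t(X)=h_t(X-d_{1,t})$. Let $B_t$ be the set of breakpoints of $g_t$, with $0$ added to $B_1$, and let $N=\sum_t|B_t|$. Let $Z=\{z_1<\dots<z_n\}$ be the union of the $B_t$. Then $T,n\le N$.

The *table* consists of the cells $(t,i)$ with $1\le t\le T$ and $1\le i\le n$. A cell is *marked* if $z_i\in B_t$. Let $\Lambda$ be the length of a shortest path through all marked cells, where $(t,i)$ and $(t',i')$ are at distance $|t-t'|+|i-i'|$. Clearly $\Lambda\ge N-1$.

A *chain* is a sequence of cells in which the period is nondecreasing and the level is monotone. Following a chain, or moving from one chain to another, takes length at most $T+n$. Hence, if $m$ chains cover the marked cells,

$$\Lambda\le 2m(T+n)\le4mN.\tag{2}$$

A *run* of a plan starts in a period with $x_t\ne0$ and lasts until just before the next such period, or until $T$. The following is the usual extreme point property (compare [11, 16]).

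**Property 1.** There is an optimal plan in which every run contains a period $t$ with $X_t\in B_t$.

*Proof.* An optimum exists by compactness and lower semicontinuity. Among the optimal plans with the fewest runs, choose one in which the fewest runs violate the claim. Suppose that some run violates it, and raise the level of that run. The cost changes affinely until the level meets a breakpoint of one of the run's periods, or the level immediately before or after the run. One of these events occurs because the ranges are bounded.

The same affine expression is valid for a small decrease of the level, so by optimality it is constant. By lower semicontinuity the plan at the first event is still optimal. It has fewer runs, or equally many runs and fewer violations. This contradicts our choice. □

We may therefore restrict all levels to $Z$. On this finite set we replace infinite inventory and setup costs by a constant $M$, and we allow $X_0\ne0$ at cost $M$. It suffices that $M$ exceed twice a bound on the absolute value of the finite costs of any plan. Such a bound is found in $O(N)$ time.

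## 3. General Piecewise Linear Costs

The ordinary recursion is

$$V_t(z)=g_t(z)+\min_{z'\in Z}\{V_{t-1}(z')+p_t(z-z')\}.\tag{3}$$

With running minima it takes $O(Tn)$ time, the area of the table. We first replace (3) by a recursion on the borders of rectangles. We then show that a rectangle can be processed in time nearly linear in its perimeter, and finally we choose the rectangles.

### 3.1 A Dynamic Programming Algorithm on Boxes

A *box* is a rectangle $R=[a,b]\times J$ of the table that either contains no marked cell or consists of a single cell. Its *size* is $(b-a+1)+|J|$. Since $B_t\subseteq Z$, each $g_t$ with $a\le t\le b$ is affine on the levels of the box.

Fix a partition of the table into boxes, of total size $P$. A plan is *admissible* if it obeys the following rule: whenever it moves to a new level $z_i$ in a period $t$, it stays there through the last period of the box containing $(t,i)$. For a plan covering only an initial part of the horizon, the rule applies within that part.

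**Property 2.** Some optimal plan is admissible.

*Proof.* Take the plan of Property 1 and a run that starts at $(t,i)$. If the box of this cell is a single cell, the rule requires nothing. Otherwise the box has no marked cell. The run reaches a marked cell in row $i$, so it continues beyond the box. □

We use two cost terms.

- $F(b,i)$ is defined for each cell $(b,i)$ in the last period of a box. It is the minimum cost of an admissible plan for periods $1,\dots,b$ with $X_b=z_i$. We let $F(0,i)=0$ if $z_i=0$ and $F(0,i)=M$ otherwise.
- $G(t,k)=F(a-1,k)+g_{a,t-1}(z_k)$, where $a$ is the first period of the box containing $(t,k)$.

The second definition makes sense because, for $a>1$, the box containing $(a-1,k)$ ends in period $a-1$. The values $G(t,k)$ will not be listed explicitly. By Property 2, the optimal cost is $\min_iF(T,i)$.

**Lemma 1.** For each box $[a,b]\times J$ and each $i\in J$,

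$$F(b,i)=\min\begin{cases}F(a-1,i)+g_{a,b}(z_i),\\ G(t,k)+p_t(z_i-z_k)+g_{t,b}(z_i):\ a\le t\le b,\ k\ne i.\end{cases}\tag{4}$$

*Proof.* Consider an admissible plan ending at $(b,i)$. If it does not move during $[a,b]$, its cost is at least the first term. Otherwise its last move occurs in a period $t\in[a,b]$, from some level $z_k$. Let $[a',b']$ be the periods of the box containing $(t,k)$. Had the plan entered $z_k$ during $[a',t-1]$, it would have had to stay through $b'\ge t$. So it is at $z_k$ from period $a'-1$ through period $t-1$, and its first $t-1$ periods cost at least $G(t,k)$.

Conversely, a plan attaining $F(a'-1,k)$ either never moves, or last enters $z_k$ in a box that ends by period $a'-1$. It may therefore remain at $z_k$ and leave in any later period. Thus each term of (4) is the cost of an admissible plan. □

### 3.2 An $O(P\log N)$ Implementation

The difficult terms of (4) are those in which $z_k$ and $z_i$ belong to the same box. The next lemma handles them.

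**Lemma 2.** Let $z_1<\dots<z_s$ and $v_1,\dots,v_s$ be real numbers, and let $w$ be the minimum of $q$ given affine functions. The values $\min_{k<i}\{v_k+w(z_i-z_k)\}$, $i=2,\dots,s$, can all be computed in $O((s+q)\log(s+q))$ time.

*Proof.* Sort the affine functions by slope and compute the pieces of the concave function $w$. Put $f_k(z)=v_k+w(z-z_k)$ for all real $z$. For $k<l$ let

$$\delta=z_l-z_k,\qquad \omega(x)=w(x)-(v_l-v_k)x/\delta,\qquad \Delta(x)=\omega(x+\delta)-\omega(x).$$

Then $f_k(z)-f_l(z)=\Delta(z-z_l)$, and $\Delta$ is nonincreasing because $\omega$ is concave. So there is a *threshold*, possibly infinite, with $f_l\le f_k$ to its left and $f_k\le f_l$ to its right.

Keep the intervals of the lower envelope of $f_1,\dots,f_{l-1}$ on a stack, with the leftmost on top. To insert $f_l$, compute its threshold with the function on top. If the top interval lies entirely to the left of the threshold, remove it and repeat. Otherwise remove only its part to the left of the threshold and stop. The function $f_l$ receives everything that was removed. On the remaining intervals the old envelope is at most $f_l$, so the update is correct. Altogether $O(s)$ thresholds are needed. After each insertion, two binary searches evaluate the envelope at $z_{l+1}$.

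It remains to find a threshold in $O(\log(q+1))$ time. If $\omega$ is monotone, which its extreme slopes reveal, an infinite threshold works. Otherwise find a maximizer $x_0$ of $\omega$ by binary search. Then $\Delta(x_0-\delta)\ge0\ge\Delta(x_0)$. The breakpoints of $\Delta$ in this range come from two sorted lists: the breakpoints $y$ of $\omega$ in $[x_0-\delta,x_0]$, and the numbers $y'-\delta$ for the breakpoints $y'$ of $\omega$ in $[x_0,x_0+\delta]$. For any such $y$ and $y'$:

- if $y'-y\ge\delta$ and $\omega(y)\le\omega(y')$, then $\Delta(y)\ge0$;
- if $y'-y\ge\delta$ and $\omega(y)>\omega(y')$, then $\Delta(y'-\delta)\le0$;
- if $y'-y<\delta$ and $\omega(y)\ge\omega(y')$, then $\Delta(y)\le0$;
- if $y'-y<\delta$ and $\omega(y)<\omega(y')$, then $\Delta(y'-\delta)\ge0$.

The first two statements hold because $\omega\ge\min\{\omega(y),\omega(y')\}$ on $[y,y']$. The last two hold because $\omega$ is nondecreasing up to $x_0$ and nonincreasing afterwards.

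Maintain the largest point $x^-$ known to satisfy $\Delta\ge0$ and the smallest point $x^+$ known to satisfy $\Delta\le0$. If $x^-\ge x^+$, then $x^-$ is a root. Otherwise apply the test to the medians of what remains of the two lists. This discards half of one list in constant time.

When one list is exhausted, the corresponding term of $\Delta$ is affine on $[x^-,x^+]$. After locating that piece, we can evaluate $\Delta$ in constant time at each member of the other list in this interval. An ordinary binary search then leaves an interval on which $\Delta$ is affine, and we solve for the root. □

By reflection, Lemma 2 also applies to minima over $k>i$.

The algorithm proceeds in stages $t=1,\dots,T$. For each box $R=[a,b]\times J$ that meets period $t$, we record the affine function $g_{a,t-1}$ on its levels and denote its slope by $\sigma_t$. Updating this function takes one binary search in $B_t$. Stage $t$ consists of four steps.

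**Step 1.** For each box with $a=t$, build the lower convex hull of the points $(z_k,F(a-1,k))$, $k\in J$.

**Step 2.** For each box $R$ that meets period $t$, compute

$$\mu(R,t)=\min_{k\in J}\{G(t,k)-p_tz_k\}.$$

This is a tangent query with slope $p_t-\sigma_t$ on the hull of Step 1. Compute $\mu'(R,t)$ in the same way with $p'_t$.

**Step 3.** Scan these boxes in order of level. Store the minimum $\nu(R,t)$ of $\mu(\cdot,t)$ over the boxes below $R$, and the minimum $\nu'(R,t)$ of $\mu'(\cdot,t)$ over the boxes above $R$. Empty minima are omitted from what follows.

**Step 4.** For each box with $b=t$ and each $i\in J$, obtain $F(b,i)-g_{a,b}(z_i)$ as the least of $F(a-1,i)$, the two quantities

$$\min_{a\le s\le b}\{K_s+\nu(R,s)+p_sz_i-g_{a,s-1}(z_i)\},\tag{5}$$

$$\min_{k\in J,\ k<i}\{F(a-1,k)+w(z_i-z_k)\},\qquad w(x)=\min_{a\le s\le b}\{K_s+(p_s-\sigma_s)x\},\tag{6}$$

and their counterparts for disposal, which use $K'_s$, $p'_s$, $\nu'$ and $k>i$.

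To verify Step 4, subtract $g_{a,b}(z_i)$ from (4). Moves from below the box give (5). For a move in period $s$ from a level $k\in J$ with $k<i$, we obtain

$$F(a-1,k)+g_{a,s-1}(z_k)-g_{a,s-1}(z_i)+K_s+p_s(z_i-z_k)=F(a-1,k)+K_s+(p_s-\sigma_s)(z_i-z_k).$$

Minimizing over $s$ and $k$ gives (6). Disposal is symmetric.

Expression (5) evaluates a lower envelope of at most $b-a+1$ lines at $|J|$ points, and (6) is covered by Lemma 2. No hull changes after it is built. The work on a box is therefore $O(\log N)$ times its size, and all stages together take $O(P\log N)$ time. Storing the minimizing indices lets us trace an optimal plan backwards.

### 3.3 Choice of the Boxes

Let $s_0<2T$ be the smallest power of two with $s_0\ge T$. Cover the table by a column of $\lceil n/s_0\rceil$ squares of side $s_0$. Each of them contains a marked cell, since every level has one. As long as a square of side greater than one contains a marked cell, split it into four. The nonempty intersections of the final squares with the table are boxes.

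Let $q_s$ be the number of squares of side $s$ that contain a marked cell. Splitting such a square produces at most four boxes, each of size at most $s$. Hence

$$P\le4\sum_{s=2,4,\dots,s_0}s\,q_s.\tag{7}$$

**Lemma 3.** $P=O(\min\{\Lambda\log T,\ N\sqrt T\})$.

*Proof.* Follow a shortest path through the marked cells, and group them by the integer part of their distance along the path divided by $s$. Cells in one group differ by less than $s$ in each coordinate, so they meet at most four squares of side $s$. Thus $q_s\le4(\Lambda/s+1)$. Since $s<2T=O(\Lambda)$, each of the $O(\log T)$ terms of (7) is $O(\Lambda)$.

We also have $q_s\le N$ and $q_s\le(s_0/s)\lceil n/s\rceil=O(TN/s^2)$. Use the first bound for $s\le\sqrt T$ and the second for $s>\sqrt T$. Both parts of (7) are then bounded by geometric sums of order $N\sqrt T$. □

Sorting the levels and constructing the squares takes $O(N\log N+P)$ time. A depth-first traversal that visits lower squares first, and appends each box to the lists of its periods, supplies the order needed in Step 3. The algorithm never has to find the path or the chains. Together with (2), this proves our main result.

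**Theorem 1:** Problem (1) can be solved in $O(\min\{\Lambda\log T,\ N\sqrt T\}\log N)$ time. In particular, $O(mN\log T\log N)$ time suffices if the marked cells are covered by $m$ chains.

**Corollary 1.**

(a) With a bounded number of breakpoints per period, problem (1) can be solved in $O(T^{3/2}\log T)$ time.

(b) If demands are nonnegative and all $h_t$ have their breakpoints in one set of $k$ inventory values, it can be solved in $O(k^2T\log T\log(kT))$ time.

(c) Suppose that demands are nonnegative, there is no disposal, and holding and backlogging costs are linear, possibly with nonnegative fixed charges. With arbitrary time-varying bounds on both stock and backlog, the problem can be solved in $O(T\log^2T)$ time.

(d) Suppose that there is no disposal, and replace the production costs by concave piecewise linear functions with $p_t(0)=0$. If $S$ is $N$ plus the total number of their pieces, the problem can be solved in $O(S^{3/2}\log S)$ time.

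*Proof.* Part (a) is immediate. In (b), each inventory value $u$ gives a chain of levels $u+d_{1,t}$, and $N\le kT+1$.

In (c), $X_t$ is nondecreasing. We may thus replace its lower bound by the largest lower bound on $X_1,\dots,X_t$, and its upper bound by the smallest upper bound on $X_t,\dots,X_T$. The latter is the effective capacity used in [8, 17]. The two bounds, the values $d_{1,t}$ and the added mark at $0$ form four chains.

In (d), the production cost for $x>0$ is a minimum of affine functions with nonnegative intercepts. Replace each period by one period for each of these functions. The last of them carries $g_t$, and the others only require $z_1\le X\le z_n$. Using two of these periods is never cheaper than using just the one with the smaller unit cost, so the optimum is unchanged. □

**Remark.** Part (c) is not superseded by Theorem 2 of the report [8]. In its notation, where $u_t$ bounds $I_{t-1}+x_t$, take

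$$d=(1,1,100),\quad u=(101,200,200),\quad K=(0,0,50),\quad p=(0,1,0),$$

with zero holding costs. The plan $x=(101,1,0)$ costs 1. The lot that is best for period 2 on its own is a single unit, which is less than the incoming stock of 100. Recursion (15) of [8] therefore excludes this plan, and the algorithm returns 50.

### 3.4 Setup Costs with Machine States

Suppose now that the machine has a fixed number of states and that each period offers a bounded number of *options*. An option $e$ leads from a state $e^-$ to a state $e^+$ and costs $K_e+p_ex$. It permits only $x=0$, or all $x\ge0$, or all $x\le0$. The options of a plan must form a walk from a given initial state. This covers start-up costs, minimum up and down times of bounded length, and switching costs among a fixed number of suppliers.

The proofs of Properties 1 and 2 apply with the options of an optimal plan held fixed. Let $U_{s,t}(u,v)$ be the least sum of the $K_e$ over walks from $u$ to $v$ in periods $s,\dots,t$. This is the cost of the options when the level does not change. For an empty range it is $0$ if $u=v$. Impossible transitions and wrong initial states are again charged a sufficiently large $M$. For a box, all the matrices $U_{a,t-1}$ and $U_{t+1,b}$ follow from $O(b-a+1)$ min-plus products of constant size.

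Add the final state $v$ as an argument of $F$, and put

$$G(t,k,v)=\min_u\{F(a-1,k,u)+U_{a,t-1}(u,v)\}+g_{a,t-1}(z_k).$$

The argument of Lemma 1 gives

$$F(b,i,v)=\min\begin{cases}F(a-1,i,u)+U_{a,b}(u,v)+g_{a,b}(z_i),\\ G(t,k,e^-)+K_e+p_e(z_i-z_k)+U_{t+1,b}(e^+,v)+g_{t,b}(z_i).\end{cases}$$

The minimum is over states $u$, periods $t\in[a,b]$, levels $k\ne i$, and options $e$ of period $t$ that permit $z_i-z_k$.

Step 1 now builds one hull per state, and Steps 2 and 3 are performed once per option. In (5), the line of option $e$ in period $s$ receives the additional constant $U_{s+1,b}(e^+,v)$. For (6), we apply Lemma 2 for each pair $(u,v)$ to the values $F(a-1,k,u)$ and the function

$$w(x)=\min_{s,e}\{U_{a,s-1}(u,e^-)+K_e+U_{s+1,b}(e^+,v)+(p_e-\sigma_s)x\},$$

separately for production and disposal options. The work grows by a constant factor.

**Theorem 2:** The bounds of Theorem 1 also hold with a fixed number of machine states and a bounded number of options per period.

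## 4. Overflow Costs

The *overflow problem* is the following case of (1). Demands and cost coefficients are nonnegative, there is no disposal or backlogging, $I_T=0$, and the inventory cost is $o_t\max\{I_t-u_t,0\}$. Thus the storage limit $u_t$ may be exceeded at the rate $o_t$. Corollary 1(a) solves this problem in $O(T^{3/2}\log T)$ time. We now show that it contains the minimum-weight triangle problem.

### 4.1 Construction of the Instance

Let $m\le r$ and $W\ge1$. We are given integers $\alpha_{ij},\beta_{jk},\eta_{ki}\in[0,W]$ for $1\le i,k\le m$ and $1\le j\le r$. We seek the minimum of $\alpha_{ij}+\beta_{jk}+\eta_{ki}$. The case $m=r$ includes triangles in any integer-weighted graph on $r$ nodes, after shifting the weights and giving missing edges and loops a large weight.

An optimal plan of our instance will have three lots. The first selects $(i,j)$. The second selects $k$ and pays for the other two edges of the triangle. The third completes the demand. Define

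$$A=2W,\qquad B=3m,\qquad v_{ij}=Bj+i,\qquad \pi_{ki}=\eta_{ki}+Aki,\qquad \pi_{0i}=0,$$

$$L=1+\max v_{ij}\cdot\max\pi_{ki},\qquad C=L(AmBr+3W+1),$$

$$\xi_{ij}=L+v_{ij},\qquad \Gamma=4+\max\xi_{ij},\qquad y_{ij}=i\Gamma-\xi_{ij},\qquad D=(m+1)\Gamma.$$

Then $(i-1)\Gamma<y_{ij}<i\Gamma$. Put $s_{ki}=\pi_{ki}-\pi_{k-1,i}$ and $s_{k0}=0$. The choice of $A$ ensures that $s_{ki}\ge s_{k,i-1}$.

Every cost coefficient is $Q$ times a *major* part plus a *minor* part, where $Q$ is specified below. Parts that are not mentioned are zero. The horizon has three phases.

- **Phase 1** has one period for each pair $(i,j)$, in increasing order of $y_{ij}$. Its storage limit is $y_{ij}$, with major overflow rate 2. Its major setup cost is $y_{ij}-2i\ge2$. Its minor setup cost is $L\alpha_{ij}+C(v_{ij}^2-i^2)-\Phi(y_{ij})$, where $\Phi(y)$ is the overflow cost of holding stock $y$ throughout Phase 2.
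- **Phase 2** has rounds $k=m,m-1,\dots,1$. Round $k$ consists of $r$ production periods followed by $m$ storage periods.
  - Production period $l$ has major setup cost 1 and major unit cost 1. Its minor unit cost is $-AkL-2CBl$. Its minor setup cost is $L\beta_{lk}+AkL(L+Bl)+C(B^2l^2+2LBl)$.
  - Storage period $i$ has limit $(i-1)\Gamma$, minor overflow rate $s_{ki}-s_{k,i-1}$ and major setup cost $D$.
- **Phase 3** has periods $0,1,\dots,m$, each with demand $\Gamma$. These are the only demands. Period 0 has major setup cost $D$, and period $i\ge1$ has major setup cost $(m+1-i)(\Gamma-2)$.

On $[(i-1)\Gamma,i\Gamma]$, the overflow cost of round $k$ has slope $s_{ki}$ as a function of the stock, and $\Phi$ has slope $\pi_{mi}$. The instance has $T=O(mr)$ periods and is built in $O(mr)$ time.

Let $Q$ be one more than $2D$ times the sum of the absolute values of all minor coefficients. Each negative minor coefficient comes with a major coefficient of at least one, so all costs are nonnegative. No lot or stock exceeds $D$, so the minor costs of any two plans differ by less than $Q$. By Property 1 we may consider integer plans only. Among these, an optimal plan first minimizes the major cost and then the minor cost.

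### 4.2 Analysis of the Instance

Call a plan *regular* if, for some $i,j,k,l$, it produces exactly three lots: $y_{ij}$ in period $(i,j)$ of Phase 1, $\xi_{ij}$ in production period $l$ of round $k$, and $D-i\Gamma$ in period $i$ of Phase 3. Regular plans are feasible.

**Lemma 4.** Regular plans have major cost $D-2m-1$. Every other feasible integer plan has a larger major cost.

*Proof.* A regular plan has no overflow in Phase 1, and adding its major costs gives the stated value.

Now take any feasible integer plan. We may assume that it pays no major setup cost $D$. Let $y\le y'$ be its stocks at the ends of Phases 1 and 2. Let $(i,j)$ be its last production period in Phase 1, with $i=0$ and $y_{ij}=0$ if there is none. Let $i'$ be its first production period in Phase 3, with $i'=m+1$ if there is none. Feasibility gives $y'\ge i'\Gamma$. Let $e$ be the number of its other setups, each of which has major cost at least one. The major cost is at least

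$$(y_{ij}-2i)+2\max\{y-y_{ij},0\}+(y'-y)+(m+1-i')(\Gamma-2)+e=D-2m-2+E,$$

where

$$E=|y-y_{ij}|+(y'-i'\Gamma)+2(i'-i)+e.$$

If $i'>i$, then $E\ge2$. If $i'<i$, then $y'\ge y$ gives $E\ge(i-i')(\Gamma-2)-\xi_{ij}\ge2$. If $i'=i$ and $e=0$, then $y=y'\ge i\Gamma$, so $E\ge\xi_{ij}\ge2$. Hence $E\le1$ forces $i'=i$, $e=1$, $y=y_{ij}$ and $y'=i\Gamma$. The one remaining setup then lies in Phase 2, and the plan is regular. □

A regular plan holds $y_{ij}$ in the storage periods of rounds $m,\dots,k+1$, and $i\Gamma$ in those of rounds $k,\dots,1$. Its overflow cost is therefore $\Phi(y_{ij})+\pi_{ki}\xi_{ij}$. Adding the minor setup and unit costs, and substituting $\xi_{ij}=L+Bj+i$, we find that its minor cost is

$$L(\alpha_{ij}+\beta_{lk}+\eta_{ki})+\pi_{ki}v_{ij}+AkLB(l-j)+C\bigl((v_{ij}-Bl)^2-i^2\bigr).\tag{8}$$

If $l=j$, the last two terms vanish. Since $0\le\pi_{ki}v_{ij}<L$, the value is then less than $L(3W+1)$. If $l\ne j$, then $|v_{ij}-Bl|\ge2m$, so (8) is at least $C-AmLBr=L(3W+1)$. An optimal regular plan thus has $l=j$. If its total cost is $\mathrm{OPT}$, the minimum triangle weight equals

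$$\bigl\lfloor(\mathrm{OPT}-Q(D-2m-1))/L\bigr\rfloor.$$

The marked cells lie on $m+3$ chains. These are given by the cumulative demands, the upper level $D$, the increasing limits of Phase 1, and the $m$ constant limits of Phase 2. Finally, a triangle problem on $r$ nodes splits into $\lceil r/m\rceil^2$ problems of the above form by grouping the indices $i$ and $k$. We have proved the following.

**Theorem 3:** The minimum-weight triangle problem with parts of sizes $m$, $r$ and $m$, where $m\le r$, and integer weights in $[0,W]$ reduces in $O(mr)$ time to an overflow problem with $T=O(mr)$ periods, $m+3$ chains, and integer data polynomial in $r$ and $W$. Consequently:

(a) An $O(T^\gamma)$ algorithm for the overflow problem, with $\gamma\ge1$, gives an $O(r^{2\gamma})$ algorithm for minimum-weight triangle on $r$ nodes.

(b) Fix $0<\theta\le1$ and $0<\varepsilon<1$. If the instances with $m=\lceil r^\theta\rceil$ can be solved in $O((mT)^{1-\varepsilon})$ time, then minimum-weight triangle on $r$ nodes can be solved in $O(r^{3-\theta}+r^{3-\varepsilon})$ time.

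Part (a) concerns the exponent $3/2$ of Corollary 1(a), and part (b) the factor $m$ in Theorem 1. For polynomially bounded integer weights, a truly subcubic algorithm for minimum-weight triangle also gives one for all-pairs shortest paths [20]. Theorem 3 is a reduction, and we do not claim an unconditional superlinear lower bound.

## 5. Convex Costs with Single-peaked Setup Costs

The instances of Section 4 have convex inventory costs but irregular setup costs. In this section we assume that there is no disposal, that every $h_t$ is convex, and that the setup costs are finite and *single-peaked*: for some $\tau$,

$$K_1\le\dots\le K_\tau\qquad\text{and}\qquad K_{\tau+1}\ge\dots\ge K_T.$$

Demands and unit costs remain arbitrary.

### 5.1 A Recursion with One Threshold per Period

Instead of using the constant $M$, we continue each $g_t$ outside its range with slopes $-M'$ and $M'$, and we put $V_0(z)=M'|z|$. Here $M'$ exceeds all the given absolute slopes, and also $M$ divided by the smallest gap in $Z$. The functions remain convex, and violating a bound at a level of $Z$ is never optimal.

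Following Scarf [15], call $f:Z\to\mathbb R$ *$K$-convex* if

$$f(b)\le\lambda f(a)+(1-\lambda)(f(c)+K)$$

whenever $a<b<c$ lie in $Z$ and $b=\lambda a+(1-\lambda)c$. This property survives an increase of $K$ and the addition of a convex function. We include a proof of Scarf's lemma for our grid.

**Lemma 5.** Let $K\ge0$, let $f$ be $K$-convex with minimizer $S$, and put $\bar f(z)=\min\{f(z),\,K+\min_{z'>z}f(z')\}$. The set $Y=\{z<S:f(z)>K+f(S)\}$ is an initial segment of $Z$. The function $\bar f$ equals $K+f(S)$ on $Y$, equals $f$ elsewhere, and is $K$-convex.

*Proof.* If $b\in Y$ and $a<b$, the inequality for $a<b<S$ shows that $a\in Y$. If $S<b<c$, the inequality for these three points gives $f(b)\le f(c)+K$. The description of $\bar f$ follows.

Now take $a<b<c$ with $b=\lambda a+(1-\lambda)c$. If $a\notin Y$, then $\bar f=f$ at all three points. If $a\in Y$, then $\bar f(a)$ and $\bar f(c)+K$ are both at least $K+f(S)$, which settles the case $b\le S$. For $b>S$, write $b=\lambda'S+(1-\lambda')c$, where $\lambda'>\lambda$. Since $f(S)\le f(c)+K$ and $f(S)\le\bar f(a)$,

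$$f(b)\le\lambda'f(S)+(1-\lambda')(f(c)+K)\le\lambda\bar f(a)+(1-\lambda)(f(c)+K).\qquad\square$$

For $t=T,\dots,\tau+1$ define on $Z$

$$H_{T+1}=0,\qquad H_t(z)=\min_{z'\ge z}\{p_t(z'-z)+g_t(z')+H_{t+1}(z')\}.$$

With $f(z)=p_tz+g_t(z)+H_{t+1}(z)$ and $K=K_t$, we have $H_t(z)=\bar f(z)-p_tz$. The setup costs do not decrease as $t$ decreases, so Lemma 5 applies at every stage by induction.

For $t=1,\dots,\tau$ we use (3), restricted to $z'\le z$, on the reflected grid $-Z$. With $f(y)=V_{t-1}(-y)+p_ty$, we have $V_t(-y)=g_t(-y)+\bar f(y)-p_ty$. Lemma 5 again applies at every stage. The optimal cost is $\min_z\{V_\tau(z)+H_{\tau+1}(z)\}$, and the stored values of $S$ and ends of $Y$ give an optimal plan.

### 5.2 An $O(N\log^3N)$ Algorithm

Period $t$ requires $O(|B_t|)$ additions of an affine function on a range of levels, one minimization, a binary search for the end of $Y$, and one overwriting of a range by an affine function. We support these operations with a simple form of the tree in [13].

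Store the current function $f$ at the leaves of a balanced tree over the grid. For a node $u$, let $\varphi_u(p)$ be the minimum of $f(z)-pz$ over its leaves. If $u$ has left child $u_1$ and right child $u_2$, then $\varphi_{u_1}-\varphi_{u_2}$ is continuous and increases strictly from $-\infty$ to $+\infty$. Store its root $\rho_u$. A minimizer for the slope $p$ is found in $O(\log n)$ time by descending to the left if $p\le\rho_u$ and to the right otherwise.

Suppose that the subtrees of $u$ are up to date. Any number $p$ can be compared with the unknown $\rho_u$ in $O(\log n)$ time, using the sign of $\varphi_{u_1}(p)-\varphi_{u_2}(p)$. We can therefore carry out the descent for the slope $\rho_u$ in each child in $O(\log^2n)$ time. The slope of the line through the two leaves reached is $\rho_u$.

Adding an affine function of slope $c$ to a whole subtree adds $c$ to all its values $\rho$. Overwriting the subtree by such a function sets them to $c$. Both changes can be recorded at the root of the subtree and passed to the children when they are next visited. A range operation makes $O(\log n)$ such records and recomputes $\rho$ at $O(\log n)$ nodes, from the bottom up. It therefore takes $O(\log^3n)$ time.

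**Theorem 4:** Without disposal, problem (1) with convex piecewise linear inventory costs and finite single-peaked setup costs can be solved in $O(N\log^3N)$ time.

## 6. Conclusion

Fixed-charge lot-sizing with piecewise linear inventory costs can be solved in time nearly linear in the length of a path through its breakpoints. In the classical model, hard bounds give a short path because they can be made monotone. This confirms the view of Hwang and Van den Heuvel [8] up to one logarithmic factor, and extends it to backlog bounds, a fixed number of stationary storage tiers, and start-up costs. The view does not extend to time-varying soft bounds, unless minimum-weight triangles can be found in essentially quadratic time.

We leave open whether hard bounds can be handled in $O(T\log T)$ time, and whether constant setup costs permit near-linear time for nonconvex inventory costs. Our results also do not cover production capacities, under which a run need not meet an inventory breakpoint.
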